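# When Can the 1/N Rule Be Beaten? Turning p-Values into Sharpe Ratios under Normal Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize when an investor who must estimate means and covariances can beat the $1/N$ rule. Returns are iid normal with a bounded maximal Sharpe ratio, and the number of assets and the covariance matrix are otherwise unrestricted. First, take any p-value $p$ for the efficiency of the $1/N$ that uses $T$ observations and is valid for every covariance matrix. We turn it into a portfolio $\hat w$, based on $T+o(T)$ observations, with $1+SR_{\hat w}^2\ge(1+SR_{1/N}^2)\,p^{-2/T}-o_p(1)$. The exponent is the best possible. As a result, beating the $1/N$ by a fixed margin and rejecting its efficiency at an exponentially small level take the same sample size, to first order. Second, for any prior over such markets, we bound the best expected gain from above and below by the relative entropy between the data and the nearest mixture of markets in which the $1/N$ is efficient. Third, when $\log N$ is proportional to $T$, we find the exact limiting Sharpe ratio that one extreme alpha can guarantee. The rules are theoretical constructions and are not computationally efficient.

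JEL Classification: C12, C44, G11, G12

Keywords: portfolio choice; estimation risk; $1/N$; efficiency tests; haircut Sharpe ratio.

## 1. Introduction

An investor who follows Markowitz (1952) has to estimate the inputs, and DeMiguel, Garlappi and Uppal (2009) find that the resulting errors often cost more than optimization earns relative to equal weights. Kan and Zhou (2007), Tu and Zhou (2011) and Ao, Li and Zheng (2019), among others, design rules that reduce this cost.

Yuan and Zhou (2022) ask why such rules beat the $1/N$ in some data sets and fail in others. They show that standard estimated rules remain suboptimal when $N$ is proportional to $T$, and that the $1/N$ is asymptotically optimal in a one-factor market with diversifiable risks. They also give sufficient conditions for beating it. These results concern particular rules and particular markets, so they leave open what separates the markets in which *some* rule beats the $1/N$ from those in which none does.

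Our starting point is their last proposition, which departs from the $1/N$ when the largest t-statistic of the alphas is significant. That test points to the assets to be traded. A general test does not. It may pool evidence from far more assets than there are observations, with no indication of which to buy or how to hedge them. We show that the evidence can be traded nonetheless. Assuming iid normal returns and a bounded maximal Sharpe ratio, we make three contributions.

The first is an exchange rate between statistical significance and investment performance. Let $p$ be any p-value for the efficiency of the $1/N$, based on $T$ observations and valid for every covariance matrix. Using $o(T)$ further observations, we construct a portfolio whose out-of-sample Sharpe ratio is at least

$$H(p)=\sqrt{(1+SR_{1/N}^2)\,p^{-2/T}-1}, \tag{1}$$

up to an error that vanishes in probability. The error is uniform over tests, dimensions and markets, and the exponent $2/T$ cannot be raised. With an elementary converse, it follows that beating the $1/N$ by a fixed margin requires, to first order, the same sample size as rejecting its efficiency at an exponentially small level.

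The second contribution is a finite-sample version that also covers weaker evidence. It gives upper and lower bounds on the best expected gain of any rule, under any prior. Both bounds are in terms of the relative entropy between the data and mixtures of markets in which the $1/N$ is efficient. They match up to constant factors in the gain and the sample size, and an additive $O(1/T)$.

The third contribution is the exact asymptotic minimax solution of the extreme-alpha problem when $\log N$ is proportional to $T$.

Several earlier ideas are close to ours. Gibbons, Ross and Shanken (1989) relate their efficiency test to *in-sample* Sharpe ratios, which Kan, Wang and Zheng (2024) show to be far above what investors obtain. Harvey and Liu (2015) define a haircut Sharpe ratio as the one that would produce, in a single test, the p-value adjusted for multiple testing. Formula (1) is a large-sample, benchmark-relative form of their haircut. They offer it as a way to discount a backtest, whereas we prove that some feasible portfolio earns it. Da, Nagel and Xiu (2024) obtain the best feasible Sharpe ratio in a model with independently drawn alphas. Feng, Huang, Wang and Zhang (2026) study the population condition under which equal weights minimize variance.

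Reading evidence as the payoff of a bet is central to Shafer (2021) and Grünwald, de Heide and Koolen (2024). Their bets are general functions of the sample, while an investor needs a linear position in future returns. The principle that refuting implies learning is due to Vadhan (2017) and Kothari and Livni (2018), for binary labels. The latter reduction uses a number of observations cubic in that of the test and returns a predictor of unrestricted form. Ours keeps the sample size to first order, returns a portfolio, and has the sharp constant.

Our results have limitations. The proofs use normality and independence over time in an essential way. Short sales are unrestricted and trading is free. The rules are randomized and involve high-dimensional integrals, so they establish what is attainable and are not meant for implementation.

Section 2 sets up the problem and converts rules into tests. Section 3 converts tests into rules. Section 4 derives the limits to beating the $1/N$, and Section 5 concludes.

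## 2. Evidence against the 1/N

A *market* is a pair $(\mu,\Sigma)$, with $N\ge2$ assets and $\Sigma$ positive definite. Excess returns $R_t\sim N(\mu,\Sigma)$ are iid. The Sharpe ratio of a portfolio $w$ and the maximal Sharpe ratio are

$$SR_w=\frac{w^\top\mu}{\sqrt{w^\top\Sigma w}},\qquad SR=\sqrt{\mu^\top\Sigma^{-1}\mu},$$

with $SR_w=0$ if $w=0$. The $1/N$ rule is $w_0=1_N/N$, with Sharpe ratio $SR_{1/N}$. We write $\mathcal M(\theta)$ for the set of markets, of any dimension, with $SR\le\theta$.

A *rule* $\hat w$ is a measurable map from observed returns to portfolios. Its out-of-sample Sharpe ratio $SR_{\hat w}$ is evaluated at the true parameters.

We call a market *efficient* if all alphas relative to the $1/N$ are zero, that is, if $\mu$ is a multiple of $\Sigma1_N$. A *p-value* is a statistic $p\in(0,1]$ such that

$$\mathbb P(p\le u)\le u\quad\text{for all }u\in(0,1)\text{ and all efficient markets with }N\text{ assets}. \tag{2}$$

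Rules and p-values may use an independent uniform random variable. Examples of (2) are the test of Gibbons, Ross and Shanken (1989) when $N<T$, and Bonferroni combinations of t-tests for any $N$.

A good rule yields a good test. Given a rule $\hat w$, let $SR_*$ be the highest Sharpe ratio among linear combinations of $\hat w$ and $w_0$. From $n$ new observations, compute the maximal sample Sharpe ratio $\hat S_*$ of this pair and the sample Sharpe ratio $\hat S_0$ of $w_0$, with divisor $n$ in the sample covariances. Set

$$p=\left(\frac{1+\hat S_0^2}{1+\hat S_*^2}\right)^{(n-2)/2}. \tag{3}$$

The following is a consequence of classical distribution theory. All proofs are in the appendix.

**Proposition 1:** *For $n\ge20$, (3) is a p-value, and in every market*

$$\mathbb E\log\frac1p\ \ge\ \frac{n-2}{2}\,\mathbb E\log\frac{1+SR_*^2}{1+SR_{1/N}^2}-4. \tag{4}$$

*As $n\to\infty$, uniformly over rules and over $\mathcal M(\theta)$,*

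$$(1+SR_{1/N}^2)\,p^{-2/n}=1+SR_*^2+o_p(1). \tag{5}$$

Equation (5) explains the form of (1). The number $H(p)$ is the Sharpe ratio that $p$ would indicate had it come from testing one strategy fixed in advance.

## 3. Beating the 1/N

Our main result is that every p-value is worth at least that much, however it was obtained.

**Proposition 2:** *For every p-value $p$ based on $R_1,\dots,R_T$, there is a rule $\hat w$ based on these and $6\lceil T^{3/4}\rceil$ further observations with the following property. For all $\theta,\varepsilon>0$ and every market in $\mathcal M(\theta)$,*

$$\mathbb P\Big(SR_{\hat w}\ge\max\{SR_{1/N},\ H(p)-\varepsilon\}\Big)\ \ge\ 1-\delta_T(\theta,\varepsilon), \tag{6}$$

*where $\delta_T(\theta,\varepsilon)\to0$ as $T\to\infty$. The sequence $\delta_T$ does not depend on $N$, the market or the test, and the rule does not depend on $\theta$ or $\varepsilon$.*

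The bound applies to the p-value actually observed. It needs no sparsity or factor structure, no bound on the eigenvalues of $\Sigma$, and no relation between $N$ and $T$. The portfolio need not be one that the test examined. Proposition 5 will show that the constant 2 in (1) is sharp.

The rule is built in four steps.

1. We recast the data as a Gaussian regression with an artificial response, so that a portfolio's Sharpe ratio measures its predictive power.
2. We reveal the responses gradually along Brownian paths. The test then induces a forecast of each response, and $\log(1/p)$ is accounted for by the accuracy of these forecasts.
3. The forecasts are nonlinear in returns and cannot be held as portfolios. Averaging their gradients over rotations of three further observations makes them linear at no cost in mean squared error, whatever $\Sigma$ is.
4. A short holdout sample selects among the resulting portfolios.

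Together, Propositions 1 and 2 identify two sample-size thresholds with each other.

**Corollary 1:** *For each $T$, let $\mathcal C_T\subset\mathcal M(\theta)$ be any set of markets with $N_T$ assets and $SR_{1/N}\ge0$. The following are equivalent.*

*(a) For every $r>1$, there are $c>0$ and p-values based on $\lceil rT\rceil$ observations such that $\inf_{\mathcal C_T}\mathbb P(p\le e^{-cT})\to1$.*

*(b) For every $r>1$, there are $c>0$ and rules based on $\lceil rT\rceil$ observations such that $\inf_{\mathcal C_T}\mathbb P(SR_{\hat w}\ge SR_{1/N}+c)\to1$.*

Proposition 2 is informative when $\log(1/p)$ is of order $T$. The next result is non-asymptotic and covers weaker evidence. Like the rules of Tu and Zhou (2011) and Yuan and Zhou (2022), it combines the $1/N$ with one other fund. Write $x_+=\max(x,0)$.

**Proposition 3:** *Let $20\le m\le T$ and $\delta=2e^{-m^2/(8T)}$. For every p-value $p$ based on $T$ observations, there is a rule $\hat w$ based on $T+5m$ observations such that, in every market, $L=\mathbb E\log(1/p)$ is finite and*

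$$1+\mathbb E(SR_{\hat w})_+^2\ \ge\ \frac{m-3}{m-1}\left[1+SR_{1/N}^2+\frac{2(1-\delta)L-4\log(2+L)}{T+m}-\frac4m\right]-\delta(SR^2+SR^4). \tag{7}$$

Suppose that $SR$ is bounded and $m$ is a small fixed fraction of $T$. Then the guaranteed gain in expected squared Sharpe ratio is close to $2L/T$ whenever $L\to\infty$, however slowly.

## 4. Limits to beating the 1/N

### 4.1. An arbitrary prior

Let $\Pi$ be any prior over markets in $\mathcal M(\theta)$ with $N$ assets, and let $P_\Pi^T$ be the implied law of $T$ observations. The best expected gain of an investor who knows $\Pi$ is

$$\Gamma(T)=\sup_{\hat w}\ \mathbb E_\Pi\big[(SR_{\hat w})_+^2-SR_{1/N}^2\big],$$

where the supremum is over all rules based on $T$ observations. The statistical distance from efficiency is

$$I(T)=\inf_{\Pi_0}\ KL\big(P_\Pi^T\,\|\,P_{\Pi_0}^T\big),$$

where $KL$ is relative entropy and $\Pi_0$ ranges over priors on efficient markets.

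**Proposition 4:** *There is a constant $C$, depending only on $\theta$, such that for all $N$, all such $\Pi$ and all $T\ge20$,*

$$\Gamma(T)\le C\,\frac{I(2T)+1}{T},\qquad\Gamma(6T)\ge\frac{I(T)-C}{4T}. \tag{8}$$

Yuan and Zhou (2022) explain the success of the $1/N$ by showing that it can be nearly efficient. The first inequality says that it is enough for the data to be hard to distinguish from data in which it is efficient. The second says that, up to the constants in (8), nothing else can make it unbeatable. In particular, inability to estimate $\Sigma$ does not by itself protect a benchmark whose inefficiency is clearly visible.

### 4.2. Extreme alphas when $N>T$

The appraisal ratio of an asset is its absolute alpha relative to the $1/N$, divided by its residual volatility. Let $t_i$ be the t-statistic of the alpha of asset $i$. Applying (3) to each asset and taking a union bound gives the p-value

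$$p=\min\left\{1,\ N\Big(1+\frac{\max_it_i^2}{T-2}\Big)^{-(T-2)/2}\right\}. \tag{9}$$

The rule that Proposition 2 extracts from this test is asymptotically minimax.

**Proposition 5:** *Suppose that $(\log N)/T\to\lambda\in(0,\infty)$. Fix $\theta_0\ge0$, $a>0$ and $\theta^2\ge\theta_0^2+a^2$. Let $\mathcal C_T$ be the markets in $\mathcal M(\theta)$ with $N$ assets, $SR_{1/N}=\theta_0$ and largest appraisal ratio $a$. Put*

$$V=\max\big\{1+\theta_0^2,\ (1+\theta_0^2+a^2)e^{-2\lambda}\big\}.$$

*(a) The rule obtained from (9) satisfies $SR_{\hat w}\ge\sqrt{V-1}-o_p(1)$ uniformly over $\mathcal C_T$.*

*(b) For every sequence of rules and every $\varepsilon>0$, there are markets in $\mathcal C_T$ along which $\mathbb P(SR_{\hat w}\le\sqrt{V-1}+\varepsilon)\to1$.*

Hence a fixed margin over the $1/N$ can be guaranteed on this class if and only if

$$a^2>(1+\theta_0^2)(e^{2\lambda}-1). \tag{10}$$

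For small $\lambda$, this requires a t-statistic of about $\sqrt{2\log N}$, the threshold of Yuan and Zhou (2022). Their result gives a strict gain when the two funds are mixed with population weights. Proposition 5 gives the size of the gain with all weights estimated, and shows that it cannot be improved. Reeves, Xu and Zadik (2019) find a threshold of the same logarithmic form in sparse regression with independent regressors.

When (10) holds, replacing the constant 2 in (1) by a larger one would contradict part (b). The exchange rate in Proposition 2 is therefore sharp.

## 5. Conclusion

Efficiency tests and portfolio choice under estimation risk are usually studied separately. With iid normal returns and a bounded maximal Sharpe ratio, each problem reduces to the other in every dimension. Any valid p-value against the $1/N$ yields a portfolio that asymptotically earns the corresponding haircut Sharpe ratio, and any rule that beats the $1/N$ yields a test. Whether the first conversion can be made computationally efficient, and how much of it survives without normality, are open questions.

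## A Proofs

Throughout, $g=\log(1+SR^2)$, $g_0=\log(1+SR_{1/N}^2)$, and

$$\varphi_s(z)=\frac{z}{1+(1-s)z},\qquad z\ge0,\quad0\le s\le1.$$

The function $\varphi_s$ is increasing and 1-Lipschitz, and $\int_0^1\varphi_s(z)\,ds=\log(1+z)$.

**Proof of Proposition 1:** Condition on $\hat w$. If it is a multiple of $w_0$, then $p=1$ and the claims are trivial. Otherwise, the identity of Gibbons, Ross and Shanken (1989) gives

$$\frac{1+\hat S_*^2}{1+\hat S_0^2}=1+\frac{t^2}{n-2},$$

where $t$ is the t-statistic of the alpha of $\hat w$. In an efficient market, the reciprocal of this ratio is $\mathrm{Beta}(\frac{n-2}2,\frac12)$. That law is stochastically larger than $\mathrm{Beta}(\frac{n-2}2,1)$, whose distribution function is $u^{(n-2)/2}$. This proves (2).

For a fixed portfolio with squared Sharpe ratio $z$ and sample Sharpe ratio $\hat S$, we have $1+\hat S^2=Q_1/Q_2$. Here $Q_1$ is noncentral $\chi_n^2$ with noncentrality $nz$, and $Q_2\sim\chi^2_{n-1}$. The Poisson mixture representation and $u\le e^{u-1}$ give

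$$\mathbb EQ_1^{-1}=\tfrac12\int_0^1u^{n/2-2}e^{-nz(1-u)/2}\,du\le\frac1{n-4+nz}.$$

Also $\mathbb EQ_2^{-1}=1/(n-3)$. Jensen's inequality, applied to each $Q_i$ and its reciprocal, yields

$$\log(1-4/n)\le\mathbb E\log\frac{1+\hat S^2}{1+z}\le-\log(1-3/n).$$

Apply the upper bound to $w_0$. Apply the lower bound to the best population combination of the pair, whose squared sample Sharpe ratio is at most $\hat S_*^2$. Since $\frac{n-2}2\big(\frac4{n-4}+\frac3{n-3}\big)\le4$ for $n\ge20$, we obtain (4).

Finally, standardize the pair to have identity covariance. Its mean then has norm at most $\theta$, so the law of large numbers gives (5) uniformly. □

### The construction behind Propositions 2 and 3

Fix $20\le m\le T$, and put $n_0=T+m$, $\bar n=T+3m+3$ and $\delta=2e^{-m^2/(8T)}$. The first step is a randomized form of the regression of Britten-Jones (1999).

For $y\in\mathbb R^{n_0}$ with $\|y\|^2\ge T$, let $O(y)$ be the Householder reflection taking $y$ to $(1_T,\sqrt{\|y\|^2-T},0,\dots,0)$, or the identity if the two vectors coincide. For an $n_0\times N$ matrix $X$ with rows $x_t^\top$, let $\tilde p(X,y)$ be $p$ evaluated on the first $T$ rows of $O(y)X$. Set $\tilde p=1$ if $\|y\|^2<T$.

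**Lemma 1:** *(i) There are iid pairs $(x_t,y_t)$, $t\le\bar n$, with $y_t\sim N(0,1)$ and $x_t\mid y_t\sim N(y_t\mu,\Sigma)$, with the following property. Outside an observable event of probability at most $\delta$, they are computed from $R_1,\dots,R_{T+5m}$ and independent randomization, and $\tilde p$ on the first $n_0$ pairs equals $p$.*

*(ii) For such pairs, $\mathbb E\log(1/\tilde p)=\mathbb P(\chi^2_{n_0}\ge T)\,\mathbb E\log(1/p)$, and $\mathbb P(\chi^2_{n_0}\ge T)\ge1-\delta$.*

*(iii) Suppose instead that the pairs are iid with $x_t\sim N(0,\Omega)$ and $y_t\mid x_t\sim N(\kappa w_0^\top x_t,\tau^2)$, where $\Omega$ is positive definite and $\tau>0$. Then $\mathbb P(\tilde p\le u)\le u$ for all $u\in(0,1)$.*

**Proof:** Draw $y\sim N(0,I_{\bar n})$ and let $y^\circ$ be its first $n_0$ coordinates. The exceptional event is that $\|y^\circ\|^2<T$ or $\|y\|^2>T+5m$. By Laurent and Massart (2000),

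$$\mathbb P(\chi_d^2\le d-2\sqrt{du})\le e^{-u},\qquad\mathbb P(\chi_d^2\ge d+2\sqrt{du}+2u)\le e^{-u}.$$

For $u=m^2/(8T)$ we have $2\sqrt{n_0u}\le m$ and $2\sqrt{\bar nu}+2u\le1.7m\le2m-3$. So the event has probability at most $\delta$.

Outside it, let $\bar O=\mathrm{diag}(O(y^\circ),I)$. Then $\bar Oy=(1_T,y')$, where $y'\in\mathbb R^{3m+3}$ and $\|y'\|^2\le5m$. Pad $y'$ to a vector in $\mathbb R^{5m}$ of squared norm $5m$. The first $3m+3$ rows of the reflection taking $1_{5m}$ to this vector form a matrix $B$ with orthonormal rows and $B1_{5m}=y'$.

Let $R^{(1)}$ and $R^{(2)}$ have the first $T$ and the next $5m$ returns as rows, and set

$$X=\bar O^\top\begin{pmatrix}R^{(1)}\\BR^{(2)}\end{pmatrix}.$$

Given $y$, the rows of $X$ are independent $N(y_t\mu,\Sigma)$, and $\tilde p=p$. On the exceptional event we draw $X$ afresh from the same conditional law, for the analysis only. This proves (i).

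Whenever the rows of $X$ are independent $N(y_t\mu,\Sigma)$ given $y$, the first $T$ rows of $O(y)X$ are iid $N(\mu,\Sigma)$ given $y$. This proves (ii).

For (iii), put $\sigma^2=\tau^2+\kappa^2w_0^\top\Omega w_0$. Then $x_t\mid y_t\sim N(y_t\mu_0,\Sigma_0)$, with $\mu_0=\kappa\Omega w_0/\sigma^2$ and $\Sigma_0=\Omega-\sigma^2\mu_0\mu_0^\top$. Since $\Sigma_0w_0=\tau^2\Omega w_0/\sigma^2$, the market $(\mu_0,\Sigma_0)$ is efficient, and (2) applies. □

Our rules hold $w_0$ on the exceptional event. We analyze them on the iid pairs and account for that event at the end.

*From the test to a density.* Reserve the last $m$ pairs. On them, regress $y_t$ on $w_0^\top x_t$ without an intercept, obtaining the slope $\hat\kappa$ and the unbiased residual variance $\hat\tau^2$. We call these two estimates, together with the randomization used by $p$, the *pilot*.

Let $(X,y)$ now denote the first $n$ pairs, none of them reserved. Consider three conditional densities of $y$:

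- $\pi$, the true density given $X$;
- $\pi_0$, the true density given $Xw_0$;
- $q_0$, the $N(\hat\kappa Xw_0,\hat\tau^2I_n)$ density.

Given a statistic $f(X,y)\ge1/2$, to be chosen as a function of the test, define

$$q(y\mid X)=\frac{f(X,y)\,q_0(y\mid X)}{J(X)},\qquad J(X)=\int f(X,y)\,q_0(y\mid X)\,dy.$$

The density $q$ involves no unknown parameter. Given $(\hat\kappa,\hat\tau)$, the mean of $J$ is the mean of $f$ under a law covered by Lemma 1(iii), with $\Omega=\Sigma+\mu\mu^\top$. For our choices of $f$ this will give $\mathbb EJ<\infty$. On the null set where $J=\infty$, take $q=q_0$. We have

$$\log\frac\pi q=\log\frac\pi{\pi_0}+\log\frac{\pi_0}{q_0}+\log J-\log f. \tag{A.1}$$

The conditional variances of $y_t$ under $\pi$ and $\pi_0$ are $e^{-g}$ and $e^{-g_0}$. Thus $\log(\pi/\pi_0)$ is a sum of $n$ iid terms, each equal to $(g-g_0)/2$ plus half the difference of two $\chi_1^2$ variables. It has mean $n(g-g_0)/2$ and variance at most $2n$.

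Next, $\hat\kappa$ is independent of $\hat\tau^2\sim e^{-g_0}\chi^2_{m-1}/(m-1)$. The expected squared prediction error of $\hat\kappa w_0^\top x_t$ is $e^{-g_0}(m-1)/(m-2)$, and $\mathbb E\log(e^{g_0}\hat\tau^2)\le0$. Hence

$$\mathbb E\log\frac{\pi_0}{q_0}\le\frac n2\left[\frac{(m-1)^2}{(m-2)(m-3)}-1\right]\le\frac{2n}m.$$

Because $\mathbb E(q_0/\pi_0)=1$, the negative part of $\log(\pi_0/q_0)$ has mean at most 1. Its positive part therefore has mean at most $2n/m+1$. By (A.1) and the nonnegativity of relative entropy, $\log f$ is integrable and

$$0\le D:=\mathbb E\log\frac\pi q\le\frac n2\Big(g-g_0+\frac4m\Big)+\log\mathbb EJ-\mathbb E\log f. \tag{A.2}$$

*From the density to forecasts.* Attach to each pair an independent standard Brownian bridge $\beta_t$ and an independent uniform variable $U_t$ on $(0,1)$. We call $(x_t,y_t,\beta_t,U_t)$ *row* $t$. The process $Z_t(s)=sy_t+\beta_t(s)$ is a Brownian motion ending at $y_t$. For $0<s<1$, the vector $\zeta_t(s)=(x_t,Z_t(s))$ is centered, Gaussian and nondegenerate.

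Let $\gamma$ be the $N(0,I_n)$ density. For a positive density $r$ on $\mathbb R^n$, put

$$u_r(s,z)=\int\frac r\gamma\big(z+\sqrt{1-s}\,v\big)\,\gamma(v)\,dv.$$

For $0<s<1$ this is finite and smooth, and it solves $\partial_su+\frac12\Delta u=0$. Define

$$d(s)=\nabla\log u_\pi(s,Z(s)),\qquad b(s)=\nabla\log u_q(s,Z(s)).$$

The vector $b(s)$ is a known function of $s$, the pilot and $\zeta_1(s),\dots,\zeta_n(s)$. The next lemma is a form of the entropy identity of Föllmer (1985); see also Lehec (2013).

**Lemma 2:** *We have $\log(\pi/q)=\frac12\int_0^1\|d-b\|^2ds+Y$, where $\mathbb EY^2=\mathbb E\int_0^1\|d-b\|^2ds\le2D$.*

**Proof:** Condition on $X$ and the pilot. If $y$ has density $r$, the law of $Z$ has density process $u_r(s,Z(s))$ relative to Wiener measure. By Girsanov's theorem, $W=Z-\int d\,ds$ is a Brownian motion under the true law.

The ratio $M_s=(u_q/u_\pi)(s,Z(s))$ is a continuous positive martingale with $M_0=1$ and $M_1=q/\pi$. Itô's formula gives

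$$-\log M_s=\frac12\int_0^s\|d-b\|^2\,ds'+\int_0^s(d-b)^\top dW.$$

Stop at the time $\sigma_j$ when the first integral reaches $j$, or at time 1. By Jensen's inequality,

$$\tfrac12\mathbb E\int_0^{\sigma_j}\|d-b\|^2ds=\mathbb E(-\log M_{\sigma_j})\le\mathbb E(-\log M_1).$$

Average over $X$ and the pilot, let $j\to\infty$, and apply the Itô isometry. □

Differentiating $u_\pi$ shows that $d_t(s)=\mathbb E[\eta\mid\zeta_t(s)]$, where $\eta=(y_t-Z_t(s))/(1-s)$. In particular, $d_t(s)$ is linear in $\zeta_t(s)$.

Write $x_t-\mu Z_t(s)=(1-s)\eta\mu+e_t$. Here $Z_t(s)$, $\eta\sim N(0,1/(1-s))$ and $e_t\sim N(0,\Sigma)$ are independent. The projection of $\eta$ on the span of $v^\top x_t$ and $Z_t(s)$ therefore has variance $\varphi_s(SR_v^2)$, and

$$\mathbb Ed_t(s)^2=\mu^\top\big(\Sigma+(1-s)\mu\mu^\top\big)^{-1}\mu=\varphi_s(SR^2).$$

Since $d_t(s)$ and $\eta$ have the same projection on that span, for all fixed $v$ and $c$,

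$$\mathbb E\big(d_t(s)-v^\top x_t-cZ_t(s)\big)^2\ge\varphi_s(SR^2)-\varphi_s(SR_v^2). \tag{A.3}$$

*From forecasts to portfolios.* We use an average derivative, in the spirit of Härdle and Stoker (1989). Averaging over a two-dimensional sphere controls its variance without knowledge of the covariance matrix.

**Lemma 3:** *For every bounded measurable $h:\mathbb R^{N+1}\to\mathbb R$, there is a measurable vector-valued function $\hat h(\zeta^1,\zeta^2,\zeta^3)$ with the following property. If $\zeta,\zeta^1,\zeta^2,\zeta^3$ are iid $N(0,\Omega)$, for any positive definite $\Omega$, then for every vector $a$,*

$$\mathbb E(a^\top\zeta-\hat h^\top\zeta)^2\le\mathbb E(a^\top\zeta-h(\zeta))^2.$$

*If $h$ is uniformly bounded and jointly measurable in a Euclidean parameter, then $\hat h$ can be chosen jointly measurable, with the inequality holding for almost every parameter value.*

**Proof:** First let $h$ be smooth with bounded derivatives, and put

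$$\hat h=\int_{S^2}\nabla h(\omega_1\zeta^1+\omega_2\zeta^2+\omega_3\zeta^3)\,d\omega,$$

where $d\omega$ is the uniform probability on the unit sphere of $\mathbb R^3$. Each argument of $\nabla h$ is $N(0,\Omega)$. Gaussian integration by parts gives $\Omega\,\mathbb E\hat h=\mathbb E[\zeta h(\zeta)]$, so the cross terms on the two sides of the inequality agree.

Let $F(c)=\mathbb E[h(\zeta)h(\zeta_c)]$, where $\zeta_c=c\zeta+\sqrt{1-c^2}\,\zeta^1$. Integration by parts also gives $F'(c)=\mathbb E[\nabla h(\zeta)^\top\Omega\nabla h(\zeta_c)]$. The inner product of two independent uniform points of $S^2$ is uniform on $[-1,1]$. Hence

$$\mathbb E(\hat h^\top\zeta)^2=\mathbb E[\hat h^\top\Omega\hat h]=\frac12\int_{-1}^1F'(c)\,dc=\frac{F(1)-F(-1)}2\le\mathbb Eh(\zeta)^2. \tag{A.4}$$

This proves the smooth case.

In general, let $h_j$ be the convolution of $h$ with the $N(0,I/j^2)$ density. Then $h_j\to h$ boundedly and almost everywhere. By linearity and (A.4), $\hat h_j$ is Cauchy in $L^2$ for every $\Omega$. These Gaussian laws have the same null sets, so the limits agree almost everywhere and define a single $\hat h$. The inequality passes to the limit.

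If there is a parameter, give it a law with a positive density and take $\Omega=I$. By dominated convergence, $\hat h_j$ is Cauchy in the joint $L^2$ space. An almost everywhere convergent subsequence gives a jointly measurable version. □

Let $[\,\cdot\,]_K$ denote clipping to $[-K,K]$. For $t\le n$, define a *fund* $v_{n,t}\in\mathbb R^N$ as follows.

- Set $s=U_{n+1}$.
- Let $h$ be $[b_t(s)]_K$ as a function of $\zeta_t(s)$, with its other arguments held at their observed values.
- Let $v_{n,t}$ be the first $N$ coordinates of $\hat h(\zeta_{n+1}(s),\zeta_{n+2}(s),\zeta_{n+3}(s))$.

The fund is a known function of the pilot and the $n+2$ rows $\{1,\dots,n+3\}\setminus\{t\}$. The other arguments of $h$ have a joint density, so the null set in Lemma 3 plays no role.

Define

$$\xi_t=\int_0^1\big(d_t-[b_t]_K\big)^2\,1\{|d_t|\le K\}\,ds.$$

Then

$$0\le\xi_t\le4K^2,\qquad\xi_t\le\int_0^1(d_t-b_t)^2ds. \tag{A.5}$$

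Dropping the indicator adds at most $4d_t^21\{|d_t|>K\}\le4d_t^4/K^2$ to the integrand. This bound depends only on row $t$ and has mean at most $12SR^4/K^2$.

Let $\mathcal F_t$ be generated by the pilot and the rows $\{1,\dots,n\}\setminus\{t\}$. Apply Lemma 3 with $a^\top\zeta=d_t(s)$, then apply (A.3), and integrate over $s$. With $U=U_{n+1}$, this gives

$$\mathbb E[\xi_t\mid\mathcal F_t]\ \ge\ g-\mathbb E\big[\varphi_U(SR^2_{v_{n,t}})\mid\mathcal F_t\big]-12SR^4/K^2. \tag{A.6}$$

**Proof of Proposition 2:** We may assume that $T$ is large. Take

$$m=\lceil T^{3/4}\rceil,\qquad k=\lceil T^{1/4}\rceil,\qquad K=\log T,\qquad n_1=n_0+k+3.$$

The first $n_1$ rows are disjoint from the pilot. All error terms below are uniform in $N$, the test and the market in $\mathcal M(\theta)$.

*Step 1: the menu of funds.* For $n_0\le n\le n_0+k$, let $\ell_n$ be the maximum of $\min\{\log(1/\tilde p),T\log T\}$ over all subsets of size $n_0$ of the first $n$ rows. Subsets are always taken in increasing order. For each $n$, run the construction with $f=e^{\ell_n}$. Under a law in Lemma 1(iii), each subset contributes at most $1+T\log T$ to the mean of $f$. Therefore

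$$J\ge1,\qquad\log\mathbb EJ\le k\log n+\log(1+T\log T)=o(T). \tag{A.7}$$

For each $n_0<n\le n_0+k$ and $t\le n$, evaluate the function $v_{n,t}$ on every subset of $n+2$ of the first $n_1$ rows. The *menu* consists of the nonzero funds so obtained, $w_0$, and their negatives. The logarithm of its size is $O(k\log T)$.

*Step 2: a sample size at which no row matters.* Let $S_j$ be the largest squared Sharpe ratio among $w_0$ and the funds built from the pilot and the first $j$ rows. Let $A_j=2\ell_j/n_1$. Both sequences are nondecreasing, with $0\le S_j\le SR^2\le\theta^2$ and $0\le A_j\le2\log T$. By telescoping, some $n\in\{n_0+1,\dots,n_0+k\}$ satisfies

$$\mathbb E(A_n-A_{n-1})+\mathbb E(S_{n+3}-S_{n-1})\le\iota:=\frac{2\log T+4\theta^2}k. \tag{A.8}$$

Fix this $n$. It depends on the market, but is used only in the analysis. Put

$$\Delta=A_n+g_0-\log(1+S_n),\qquad\Psi=\min(1,\Delta_+).$$

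Deleting row $t$ from the first $n$ rows cannot increase $A_n$ or $S_n$, and it leaves variables distributed as $A_{n-1}$ and $S_{n-1}$. Let $\Psi_t$ be $\Psi$ recomputed after this deletion. Then $\Psi_t$ is $\mathcal F_t$-measurable, and $\mathbb E|\Psi-\Psi_t|\le\iota$ by (A.8).

*Step 3: the menu earns the haircut.* By (A.5), Lemma 2 and (A.1), and since $n\le n_1$,

$$\frac1n\sum_{t=1}^n\xi_t\le g-g_0-A_n+\mathcal E,$$

where

$$\mathcal E=\frac2n\left[\log\frac\pi{\pi_0}-\frac n2(g-g_0)+\log\frac{\pi_0}{q_0}+\log J-Y\right].$$

By (A.2) and (A.7), $D=O(T)$. Hence

$$\mathbb E\,\mathcal E_+\le\frac2n\left[\sqrt{2n}+\frac{2n}m+1+\log\mathbb EJ+\sqrt{2D}\right]=o(1).$$

It follows that

$$\frac1n\sum_t\mathbb E[\Psi\xi_t]\le\mathbb E[\Psi(g-g_0-A_n)]+o(1). \tag{A.9}$$

For a bound in the other direction, note that $K^2\iota\to0$ and $K\to\infty$. Also,

$$\varphi_U(SR^2_{v_{n,t}})\le\varphi_U(S_n)+S_{n+3}-S_n,$$

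and $U$ is independent of the pilot and the first $n$ rows. Using (A.5), (A.6) and (A.8), we get, uniformly in $t$,

$$\begin{aligned}\mathbb E[\Psi\xi_t]&\ge\mathbb E[\Psi_t\xi_t]-4K^2\iota\\&\ge\mathbb E\big[\Psi_t(g-\varphi_U(S_n))\big]-o(1)\\&=\mathbb E\big[\Psi_t(g-\log(1+S_n))\big]-o(1)\\&\ge\mathbb E\big[\Psi(g-\log(1+S_n))\big]-o(1).\end{aligned}$$

Comparing with (A.9) gives $\mathbb E[\Psi\Delta]\le o(1)$. Since $\Psi\Delta=\min(\Delta_+,\Delta_+^2)$, we conclude that $\Delta_+\to0$ in probability. By monotonicity,

$$A_{n_0}+g_0\le\log(1+S_{n_1})+o_p(1).$$

As $S_{n_1}\le\theta^2$, the cap $T\log T$ in $\ell_{n_0}$ is inactive with probability tending to one. By Lemma 1(i), $A_{n_0}=(2/n_1)\log(1/p)$ with probability tending to one. Since $n_1/T\to1$,

$$H(p)\le\sqrt{S_{n_1}}+o_p(1). \tag{A.10}$$

*Step 4: selection.* Compute the sample Sharpe ratio of every menu item on the $m$ returns not yet used. For one item and $u\le1$, normal and chi-square tail bounds show that the error exceeds $u$ with probability at most $Ce^{-cmu^2}$, where $c,C>0$ depend only on $\theta$.

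Take $u=T^{-1/8}$. Since $mu^2\ge T^{1/2}$ dominates $k\log T$, all errors are at most $u$ with probability tending to one.

The rule holds the item with the highest sample Sharpe ratio if this exceeds that of $w_0$ by more than $2u$, and holds $w_0$ otherwise. When all errors are at most $u$, we have both $SR_{\hat w}\ge SR_{1/N}$ and $SR_{\hat w}\ge\sqrt{S_{n_1}}-4u$. The exceptional event of Lemma 1 has vanishing probability, so (A.10) gives (6). □

**Proof of Corollary 1:** Fix $1<r'<r$. Assume (a), and apply Proposition 2 to the p-value based on $\lceil r'T\rceil$ observations. With probability tending to one, $H(p)^2\ge SR_{1/N}^2+c'$ for some $c'>0$. Then $H(p)-SR_{1/N}\ge\sqrt{\theta^2+c'}-\theta>0$. For large $T$ the rule uses at most $\lceil rT\rceil$ observations, which gives (b).

Conversely, assume (b). Apply (5) to the rule based on $\lceil r'T\rceil$ observations, testing it on the remaining $\lceil rT\rceil-\lceil r'T\rceil$. With probability tending to one, $(1+SR_*^2)/(1+SR_{1/N}^2)\ge1+c^2/(1+\theta^2)$. This gives (a). □

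**Proof of Proposition 3:** Let

$$G(u)=\frac2{u\,(2+\log(1/u))^2},\qquad0<u\le1.$$

This function is decreasing, is at least $1/2$, and integrates to one. It is a calibrator in the sense of Vovk and Wang (2021).

Run the construction with $n=n_0$, $f=G(\tilde p)$ and $K^2=12/\delta$. Lemma 1(iii) gives $\mathbb EJ\le1$. Since $\log f$ is integrable, $L$ is finite. By Lemma 1(ii) and Jensen's inequality,

$$\mathbb E\log f\ge(1-\delta)L-2\log(2+L). \tag{A.11}$$

Let $v=v_{n,t}$, with $t$ drawn uniformly from $\{1,\dots,n\}$. By (A.6), (A.5), Lemma 2 and (A.2),

$$g-\mathbb E\varphi_U(SR_v^2)-\delta SR^4\le\frac{2D}n\le g-g_0+\frac4m-\frac2n\,\mathbb E\log f.$$

Let $SR_*$ be the best Sharpe ratio in the span of $v$ and $w_0$. Since $\varphi_s$ is increasing and 1-Lipschitz, and $g_0=\mathbb E\varphi_U(SR_{1/N}^2)$,

$$\mathbb E\,SR_*^2-SR_{1/N}^2\ \ge\ \mathbb E\varphi_U(SR_*^2)-g_0\ \ge\ \frac2n\,\mathbb E\log f-\frac4m-\delta SR^4. \tag{A.12}$$

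There remain $m$ unused pairs. On them, regress $y_t$ on $w_0^\top x_t$ and $v^\top x_t$ without an intercept, dropping $v$ if it is redundant. Write the fitted function as $\hat w^\top x$. Given $v$, the expected squared prediction error of this Gaussian least-squares fit is at most

$$\frac1{1+SR_*^2}\cdot\frac{m-1}{m-3}.$$

For any fixed $w$,

$$\mathbb E(y-w^\top x)^2=(1-w^\top\mu)^2+w^\top\Sigma w\ge\frac1{1+(SR_w)_+^2}.$$

Jensen's inequality now gives

$$1+\mathbb E(SR_{\hat w})_+^2\ge\frac{m-3}{m-1}\,(1+\mathbb E\,SR_*^2).$$

Holding $w_0$ on the exceptional event of Lemma 1 costs at most $\delta SR^2$. Combining this with (A.11) and (A.12) proves (7). □

**Proof of Proposition 4:** We use the elementary inequality

$$x-2\log(2+x)\ge x/2-2,\qquad x\ge0. \tag{A.13}$$

Take any rule based on $T$ observations, and form (3) with $n=T$. The statistic $G(p)$ has mean at most one under every mixture of efficient markets. By Jensen's inequality, $\mathbb E_\Pi\log G(p)\le I(2T)$. Then (A.13) gives $\mathbb E_\Pi\log(1/p)\le2I(2T)+4$. Moreover,

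$$(SR_{\hat w})_+^2-SR_{1/N}^2\le SR_*^2-SR_{1/N}^2\le(1+\theta^2)\log\frac{1+SR_*^2}{1+SR_{1/N}^2}.$$

The first inequality of (8) now follows from (4).

For the second, note that $(0,\Sigma)$ is an efficient market. Convexity of relative entropy therefore gives $I(T)\le T\theta^2/2$.

We use Theorem 1 of Grünwald, de Heide and Koolen (2024), which states the following. Suppose that a law $P$ has an everywhere positive density, that the null laws have densities, and that the infimum $I$ of $KL(P\|\cdot)$ over mixtures of null laws is finite. Then there is a statistic $E^*\ge0$ with mean at most one under every null law and with $\mathbb E_P\log E^*=I$.

Apply this to $P=P_\Pi^T$. By Markov's inequality, $p=\min(1,1/E^*)$ is a p-value, and $\mathbb E_\Pi\log(1/p)\ge I(T)$. Use Proposition 3 with $m=T$, so that $\delta<1/6$ and $(m-3)/(m-1)\ge17/19$. By (A.13), $(1-\delta)L-2\log(2+L)\ge L/3-2$. Thus, in every market in $\mathcal M(\theta)$,

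$$\mathbb E(SR_{\hat w})_+^2-SR_{1/N}^2\ge\frac{L-C}{4T}.$$

Averaging over $\Pi$ completes the proof. □

**Proof of Proposition 5:** (a) The $1/N$ and the asset with appraisal ratio $a$ together attain the squared Sharpe ratio $\theta_0^2+a^2$. By (5), the p-value (9) satisfies

$$(1+\theta_0^2)\,p^{-2/T}\ge(1+\theta_0^2+a^2)e^{-2\lambda}-o_p(1).$$

Proposition 2 gives the claim.

(b) Put $\bar V=1+\theta_0^2+a^2$, which exceeds $V$. Choose $V'\in(V,\bar V)$ with $\sqrt{V'-1}<\sqrt{V-1}+\varepsilon$. Define $c_0\ge0$ and $c_1,c_2>0$ by

$$c_0^2=1-\frac1{1+\theta_0^2},\qquad c_0^2+c_1^2=1-\frac1{V'},\qquad c_0^2+c_1^2+c_2^2=1-\frac1{\bar V}.$$

Let $\nu_0=(c_0,c_1,0,\dots,0)^\top\in\mathbb R^N$. For $j=3,\dots,N$, obtain $\nu_j$ from $\nu_0$ by placing $c_2$ in position $j$. Under $P_j$, $j\in\{0,3,\dots,N\}$, the vectors $F_t$ are iid $N(\nu_j,I-\nu_j\nu_j^\top)$. Define the asset returns by the invertible linear map

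$$R_{t,2}=F_{t,2},\qquad R_{t,i}=c_1F_{t,2}+c_2F_{t,i}\quad(i\ge3),\qquad R_{t,1}=NF_{t,1}-\sum_{i\ge2}R_{t,i}.$$

A portfolio $w\ne0$ with return $u^\top F_t$ satisfies, under $P_j$,

$$\frac{SR_w^2}{1+SR_w^2}=\frac{(u^\top\nu_j)^2}{\|u\|^2}. \tag{A.14}$$

The $1/N$ has return $F_{t,1}$ and Sharpe ratio $\theta_0$. For $j\ge3$, the return $c_0F_{t,1}+R_{t,j}=\nu_j^\top F_t$ attains the maximal squared Sharpe ratio $\theta_0^2+a^2$. So asset $j$ has appraisal ratio $a$, no asset has a larger one, and the market belongs to $\mathcal C_T$.

Since $\nu_j-\nu_0$ is orthogonal to $\nu_0$, the Gaussian relative entropy per period reduces to its determinant term:

$$KL(P_j\|P_0)=\frac12\log\frac{1-\|\nu_0\|^2}{1-\|\nu_j\|^2}=\frac12\log\frac{\bar V}{V'}<\lambda.$$

Let $\Lambda_j$ be the likelihood ratio of $P_j$ to $P_0$ for $T$ observations. It depends only on coordinates $1$, $2$ and $j$, so its law under $P_j$ depends on neither $N$ nor $j$. By the law of large numbers, there is $\rho<1$ with $P_j(\Lambda_j>N^\rho)\to0$.

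Write the return of the rule as $\hat u^\top F_t$. Fix $\varepsilon'>0$, and let $\mathcal A_j=\{\hat u_j^2>\varepsilon'\|\hat u\|^2\}$. At most $1/\varepsilon'$ of these events can occur together. Hence some $j\ge3$ has $P_0(\mathcal A_j)\le1/(\varepsilon'(N-2))$. For this $j$,

$$P_j(\mathcal A_j)\le N^\rho P_0(\mathcal A_j)+P_j(\Lambda_j>N^\rho)\to0.$$

Outside $\mathcal A_j$, either $\hat u=0$ or the right side of (A.14) is at most $\big(\sqrt{1-1/V'}+\sqrt{\varepsilon'}\big)^2$. For small enough $\varepsilon'$, this gives $SR_{\hat w}\le\sqrt{V-1}+\varepsilon$. □
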